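\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\dt}{\,\d t}
\newcommand{\epsi}{\varepsilon}
\newcommand{\Rz}{{\mathbb R}}
\newcommand{\e}{{\rm e}}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\newcommand{\GB}{G_{\rm BEN}}
\newcommand{\GD}{G_{\rm DG}}
\newcommand{\rB}{r_{\rm BEN}}
\newcommand{\rD}{r_{\rm DG}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title[Sharp rates for penalization via global functionals]{Sharp rates for the penalization via global functionals of optimal-control problems for gradient flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Portinale and Stefanelli proved that optimal control problems for gradient flows can be approximated by adding to the target a large multiple of the Brezis-Ekeland-Nayroles or of the De Giorgi functional. We determine the order of this approximation for arbitrary nonsmooth semiconvex energies and for targets depending on the velocity of the state. The order is an explicit function of the time regularity of the controls and of the target, it is optimal, and it separates the two functionals when the target is rough. We also show that convergence itself needs neither a coercive target nor an energy with compact sublevels.
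\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

This paper deals with the optimal control problem
\begin{equation}\label{eq:P}
m_0:=\inf\{F(u,y)\ :\ y=S(u)\},
\end{equation}
where the state $S(u):[0,T]\to H$ solves the forced gradient flow
\begin{equation}\label{eq:gf}
y'+\partial\phi(y)\ni u\quad\text{a.e. in }(0,T),\qquad y(0)=y_0,
\end{equation}
in a Hilbert space $H$. The {\it target} functional $F\ge0$ is finite only if $u$ lies in a given set $U$ of admissible controls.

{\sc Portinale \& Stefanelli} \cite{PS} approximate \eqref{eq:P} by
\begin{equation}\label{eq:Pe}
m_\epsi:=\inf E_\epsi,\qquad E_\epsi(u,y):=F(u,y)+\frac1\epsi G(u,y).
\end{equation}
Here $G$ is the {\it Brezis-Ekeland-Nayroles} functional $\GB$ \cite{BE,Nay} or the {\it De Giorgi} functional $\GD$ \cite{DMT}. Both are nonnegative and vanish exactly when $y=S(u)$. The main results \cite[Thms.~3.1 and 4.1]{PS} state that \eqref{eq:Pe} has solutions and that $E_\epsi$ and its quasiminimizers converge in the strong $\times$ weak topology $\tau$ of $L^2(0,T;H)\times H^1(0,T;H)$. They assume that $U$ is compact and $F$ is $\tau$-lower semicontinuous. For $\GB$ they also ask $\phi$ to be convex and $F$ to be coercive, and for $\GD$ they ask $\phi$ to have compact sublevels. No rate is given. Their model target is
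\begin{equation}\label{eq:model}
F(u,y)=\frac12\int_0^T\big(\|y-y_d\|^2+\|y'-y_d'\|^2+\|u\|^2\big)\dt\qquad(u\in U).
\end{equation}

Penalization of the state equation goes back to {\sc Lions} \cite{Lions} and {\sc Balakrishnan} \cite{Bal}. The qualitative theory of \cite{PS} has been carried over to stochastic equations by {\sc Scarpa \& Stefanelli} \cite{SS}, and a recent account of the Brezis-Ekeland-Nayroles principle is in \cite{ASS}. On the quantitative side, {\sc Stefanelli} \cite{be,be2} observed that $\GB$ bounds the squared uniform distance from $y$ to $S(u)$. {\sc Antil, Kaltenbach, \& Kirk} \cite{AKK} refine this to error identities in terms of Bregman divergences; see also \cite{NSV} for related a posteriori estimates. The uniform bound immediately gives $m_0-m_\epsi=O(\epsi)$ if $F$ is Lipschitz continuous in $y$ for the uniform norm. This leaves out \eqref{eq:model}, which depends on $y'$. To our knowledge, no rate is available for such targets.

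We find the optimal rate, with no smoothness, growth, or compactness assumption on $\phi$. Let $y_0\in D(\partial\phi)$. Suppose that the admissible controls have $s\ne1/2$ time derivatives in $L^2$ and that $y_d'$ has $\rho\in(0,1]$ of them, both in the Nikolskii sense. Set $\gamma=\min\{2s,1\}$; controls of bounded variation count as $\gamma=1$. We prove that
$$0\le m_0-m_\epsi\le c\,\epsi^r$$
and that the penalized optimal controls are $c\,\epsi^r$-optimal for \eqref{eq:P}, where $r$ is, respectively,
\begin{equation}\label{eq:rates}
\rD=\min\Big\{\gamma,\ \frac{\gamma+\rho}{2+\gamma-\rho}\Big\},\qquad \rB=\min\{\rD,\ 2\rho\}.
\end{equation}
For no pair $(\gamma,\rho)$ can the exponent in the bound on $m_0-m_\epsi$ be increased. For instance, with smooth controls the order is $1$ if $\rho=1$ and $3/5$ if $\rho=1/2$. As $\rho\to0$ it tends to $0$ for $\GB$, but to $1/3$ for $\GD$.

In addition, we obtain the convergence statements of \cite[Thms.~3.1 and 4.1]{PS} under weaker assumptions and with strong convergence of the states. For $\GB$ we remove the coercivity of $F$ and allow semiconvex $\phi$. For $\GD$ we remove the compactness of the sublevels, ask only for strong lower semicontinuity of $F$, and get strong convergence in $H^1(0,T;H)$.

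The rates rest on estimates of the velocity error in terms of $G$, which come from comparing $y$ and $S(u)$ at two different times. These are proved in Section \ref{sec:setup}. Sections \ref{sec:BEN} and \ref{sec:DG} contain the results for $\GB$ and $\GD$, and Section \ref{sec:sharp} shows that the exponents are optimal.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Abstract setup}\label{sec:setup}

Let $H$ be a real separable Hilbert space, with product $(\cdot,\cdot)$ and norm $\|\cdot\|$. We abbreviate $L^2=L^2(0,T;H)$, $H^1=H^1(0,T;H)$, and $C=C([0,T];H)$. The product and norm of $L^2$ are $\lan\cdot,\cdot\ran$ and $\|\cdot\|_2$, those of $L^2(\Rz;H)$ are $\lan\cdot,\cdot\ran_\Rz$ and $\|\cdot\|_\Rz$, and $\|\cdot\|_\infty$ is the norm of $C$. We write $\delta_hw=w(\cdot+h)-w$. Positive constants $c$ may vary between occurrences and depend on the data, but never on $u\in U$, $y$, $h$, or $\epsi$.

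Throughout, $\phi:H\to(-\infty,\infty]$ is proper and lower semicontinuous, $y_0\in D(\phi)$, and
$$\psi:=\phi+\frac\lambda2\|\cdot\|^2\quad\text{is convex for some }\lambda\ge0.$$
This includes $C^{1,1}$ perturbations of convex functions. The subdifferential $\partial\phi(y)=\partial\psi(y)-\lambda y$ may be multivalued. The target $F:L^2\times H^1\to[0,\infty]$ is finite only if $u\in U\subset L^2$, and we assume $m_0<\infty$. We set $J(u)=F(u,S(u))$, and we let $E_0(u,y)=F(u,y)$ if $y=S(u)$ and $E_0(u,y)=\infty$ otherwise. {\it Quasiminimizers} are pairs with $E_\epsi(u_\epsi,y_\epsi)-m_\epsi\to0$ along a sequence $\epsi\to0$, and $\Gamma$-convergence is meant sequentially.

\subsection{The constraining functionals}
We use two classical facts \cite[Ch.~III]{Brezis}. First, \eqref{eq:gf} has a unique solution $S(u)\in H^1$ for each $u\in L^2$. Second, if $y\in H^1$, $\eta\in L^2$, and $\eta\in\partial\phi(y)$ a.e., then $\phi\circ y$ is absolutely continuous with derivative $(\eta,y')$. This chain rule and the Gronwall lemma give, for $z=S(u)$,
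\begin{equation}\label{eq:energy}
\|z'\|_2^2+\phi(z(T))=\phi(y_0)+\lan u,z'\ran,\qquad \|S(u)-S(v)\|_\infty\le c\|u-v\|_2.
\end{equation}
Hence $S:L^2\to H^1$ maps bounded sets to bounded sets. It is also well known to be continuous. Indeed, if $u_n\to u$, then $S(u_n)\to z$ uniformly and weakly in $H^1$, and \eqref{eq:energy} and the lower semicontinuity of $\phi$ yield $\limsup\|S(u_n)'\|_2\le\|z'\|_2$.

The Fenchel gap $\Theta(x,\xi):=\psi(x)+\psi^*(\xi)-(\xi,x)$ is nonnegative and vanishes iff $\xi\in\partial\psi(x)$. For $x,w\in D(\psi)$ and $\xi,\eta\in D(\psi^*)$ one has
\begin{equation}\label{eq:swap}
\Theta(x,\eta)+\Theta(w,\xi)=\Theta(x,\xi)+\Theta(w,\eta)+(\xi-\eta,x-w).
\end{equation}
For $(u,y)\in L^2\times H^1$ with $y(0)=y_0$ we define
\begin{align*}
\GB(u,y)&=\int_0^T\Theta(y,u+\lambda y-y')\dt,\\
\GD(u,y)&=\int_0^T\Big(\frac12\|y'\|^2+\frac12\|(\partial\phi(y)-u)^\circ\|^2-(u,y')\Big)\dt+\phi(y(T))-\phi(y_0),
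\end{align*}
where $^\circ$ selects the element of least norm. Both functionals are $\infty$ if $y(0)\neq y_0$, and $\GD$ is $\infty$ unless $y\in D(\partial\phi)$ a.e. For $\lambda=0$, $\GB$ is the functional of \cite[Thm.~3.1]{PS}; for semiconvex versions of the principle see \cite{GM}. The functional $\GD$ is that of \cite[Sec.~4.2]{PS}.

If $(\partial\phi(y)-u)^\circ$ is replaced by $\eta-u$ for any $L^2$ selection $\eta$ of $\partial\phi(y)$, the chain rule turns the expression for $\GD$ into $\frac12\|y'+\eta-u\|_2^2$. Therefore, with $\min\emptyset=\infty$,
\begin{equation}\label{eq:res}
\GD(u,y)=\min\Big\{\frac12\|v-u\|_2^2\ :\ v\in L^2,\ y=S(v)\Big\}.
\end{equation}

The following notation lets us treat both functionals at once. Given $(u,y)$ with $G=G(u,y)<\infty$, let $v=u$ in the case of $\GB$, and let $v$ realize \eqref{eq:res} in the case of $\GD$. Put
\begin{equation}\label{eq:notation}
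\begin{gathered}
z=S(u),\qquad e=y-z,\qquad a=u+\lambda z,\qquad f=v-u+\lambda e,\\
\zeta=a-z',\qquad \xi=a+f-y'.
\end{gathered}
\end{equation}
Then $\zeta\in\partial\psi(z)$ and $\xi-\zeta=f-e'$. Moreover, $\int_0^T\Theta(y,\xi)\dt$ equals $G$ for $\GB$ and $0$ for $\GD$. The next lemma is essentially the known estimate from \cite{be,be2,AKK}.

\begin{lemma}[Uniform estimate]\label{lem:basic}
For both functionals,
$$\|e\|_\infty^2+\|f\|_2^2+\int_0^T\big(\Theta(y,\xi)+\Theta(z,\xi)\big)\dt\le c\,G.$$
\end{lemma}

\begin{proof}
By \eqref{eq:swap},
$$\Theta(y,\zeta)+\Theta(z,\xi)+(e',e)=\Theta(y,\xi)+(v-u,e)+\lambda\|e\|^2.$$
Integrate, use $e(0)=0$ and $\|v-u\|_2^2\le2G$, and apply the Gronwall lemma.
\end{proof}

\subsection{Assumptions for the rates}
For $0<s\le1$ and an interval $I$, the Nikolskii space $N^s(I)$ is defined by the norm
$$\|w\|_{L^2(I;H)}+\sup_{h>0}h^{-s}\|\delta_hw\|_{L^2(I\cap(I-h);H)}.$$
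We write $N^s=N^s(0,T)$ and $N^0=L^2$. The space $N^s$ contains the functions of class $H^s$ or $C^{0,s}$, $N^1=H^1$, and $N^s\subset C^{0,s-1/2}$ if $s>1/2$; see \cite{Simon}. Reflection and cut-off extend $N^s$ boundedly to $N^s(\Rz)$.

Let $\hat w$ be the unitary Fourier transform, with values in the complexification of $H$. Denote by $|w|_j$ the $L^2$ norm of $\hat w$ on $\{2^{j-1}<|\omega|\le2^j\}$ for $j\ge1$, and on $\{|\omega|\le1\}$ for $j=0$. Plancherel's theorem gives $|w|_j\le c2^{-js}\|w\|_{N^s(\Rz)}$. If $s<1/2$, the $L^2$ norm of $w$ on an interval of length $h$ is thus at most $c\sum_j\min\{1,(2^jh)^{1/2}\}|w|_j\le ch^s\|w\|_{N^s(\Rz)}$. Hence, for $s<1/2$, extension by zero is bounded as well.

We measure the regularity of the controls by a number $\gamma\in(0,1]$.
\begin{itemize}
\item[$(U_\gamma)$] $y_0\in D(\partial\phi)$. If $\gamma<1$, the set $U$ is bounded in $N^{\gamma/2}$. If $\gamma=1$, it is bounded in $N^s$ for some $s>1/2$ or in $BV(0,T;H)$.
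\end{itemize}
This does not imply that $U$ is compact. For $\rho\in[0,1]$ let
$$\|w\|_{-\rho}:=\sup\{\lan p,w\ran\ :\ \|p\|_{N^\rho}\le1\}.$$
The assumption on the target is one-sided.
\begin{itemize}
\item[$(F_\rho)$] $J$ is finite on $U$, and there are $\alpha\in\Rz$ and $L>0$ such that, for all $u\in U$ and all $y\in H^1$ with $y(0)=y_0$,
$$F(u,y)\ge J(u)+\alpha\|e'\|_2^2-L\big(\|e\|_\infty+|\lan z',e'\ran|+\|e'\|_{-\rho}\big),$$
where $z=S(u)$ and $e=y-z$.
\end{itemize}
For the model target \eqref{eq:model} we have
$$F(u,y)-J(u)=\frac12\|e\|_2^2+\frac12\|e'\|_2^2+\lan z-y_d,e\ran+\lan z'-y_d',e'\ran,$$
so $(F_\rho)$ holds with $\alpha=1/2$ whenever $U$ is bounded in $L^2$ and $y_d'\in N^\rho$.

We say that the penalization {\it has order $r$} if, for some $c,\epsi_0>0$ and all $\epsi\le\epsi_0$, $u\in U$, and $y\in H^1$,
\begin{equation}\label{eq:order}
J(u)+\frac1c\Big(\|y'-S(u)'\|_2^2+\frac1\epsi\|y-S(u)\|_\infty^2\Big)\le E_\epsi(u,y)+c\,\epsi^r.
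\end{equation}
Since $m_\epsi\le m_0\le J(u)$, this implies
\begin{equation}\label{eq:values}
0\le m_0-m_\epsi\le c\,\epsi^r.
\end{equation}
It also implies that every pair with $E_\epsi(u_\epsi,y_\epsi)\le m_\epsi+\epsi^r$ satisfies
\begin{equation}\label{eq:pairs}
\begin{gathered}
J(u_\epsi)-m_0\le c\,\epsi^r,\\
\|y_\epsi-S(u_\epsi)\|_{H^1}\le c\,\epsi^{r/2},\qquad \|y_\epsi-S(u_\epsi)\|_\infty\le c\,\epsi^{(1+r)/2}.
\end{gathered}
\end{equation}
In particular, if $J(u)\ge m_0+\|u-u_*\|_2^2/c$ on $U$, then $\|u_\epsi-u_*\|_2\le c\,\epsi^{r/2}$.

\begin{lemma}[Interpolation]\label{lem:int}
Let $b\in H^1$ with $b(0)=0$, let $\rho\in[0,1]$, and let $l\in(0,1]$. With $c$ independent of $b$ and $l$,
\begin{align}
\|b'\|_{-\rho}&\le c\big(l^\rho\|b'\|_2+l^{\rho-1}\|b\|_\infty\big),\label{eq:int1}\\
\|b'\|_{-\rho}&\le c\big(l^\theta\|b'\|_2+l^{\theta-1}\|b\|_2\big)\qquad\text{if }0<\theta\le\rho\text{ and }\theta<1/2.\label{eq:int2}
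\end{align}
\end{lemma}

\begin{proof}
Let $\|p\|_{N^\rho}\le1$, extend $p$ to $\Rz$, and set $p_l(t)=l^{-1}\int_t^{t+l}p$. Then
$$\lan p,b'\ran=\lan p-p_l,b'\ran-\lan p_l',b\ran+(p_l(T),b(T)),$$
where $\|p-p_l\|_2\le cl^\rho$ and $\|p_l\|_{H^1}\le cl^{\rho-1}$. This gives \eqref{eq:int1}. For \eqref{eq:int2}, regard $p$ as an element of $N^\theta$ and extend it by zero, so that $p_l(T)=0$.
\end{proof}

\subsection{Time regularity of the state}
For the rest of this section we assume $(U_\gamma)$ and $u\in U$. Choose $\zeta_0\in\partial\psi(y_0)$. Subtract the affine function $\psi(y_0)+(\zeta_0,\cdot-y_0)$ from $\psi$, and subtract $\zeta_0$ from $a$, $\zeta$, and $\xi$. This leaves all Fenchel gaps unchanged, so we may suppose that
$$\psi\ge0=\psi(y_0).$$

Since $z$ is bounded in $H^1$, the function $a$ is bounded in the same space as $U$. We extend it to $\Rz$, with compact support in $[0,\infty)$, as follows. If $\gamma<1$, or in the $BV$ case, we extend by zero. In the case of $N^s$ with $s>1/2$ we write
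\begin{equation}\label{eq:split}
a=a^1+a^2,\qquad a^2(t)=(1-t)\chi_{[0,1]}(t)\,a(0).
\end{equation}
As $\|a^1(t)\|\le ct^{s-1/2}$, we can extend $a^1$ boundedly to $N^s(\Rz)$, by zero on the left and by reflection and cut-off on the right. In all cases,
\begin{equation}\label{eq:a}
\|a\|_\Rz\le c,\qquad\|\delta_ha\|_\Rz\le c|h|^{\gamma/2}\quad\text{for }|h|\le1.
\end{equation}

For $b\in L^2(\Rz;H)$ with compact support in $[0,\infty)$, let $\Sigma(b)$ be the solution of $x'+\partial\psi(x)\ni b$ on $\Rz$ which equals $y_0$ on $(-\infty,0]$. We extend $z$ and $\zeta$ to $\Rz$ by $z=\Sigma(a)$ and $\zeta=a-z'$. Finally, let
$$A_hw=\frac1h\int_0^hw(\cdot+l)\,\d l,\qquad [w]_h^2=\int_\Rz\min\{1,h^2\omega^2\}\,\|\hat w(\omega)\|^2\,\d\omega.$$
Note that $\|\delta_lw\|_\Rz\le2[w]_h$ for $|l|\le h$, and hence $\|w-A_hw\|_\Rz\le2[w]_h$.

Fractional differentiability of the velocity, up to order $1/2$, was obtained by {\sc Savar\'e} \cite{Savare} for parabolic variational inequalities and by {\sc Frehse \& Schwarzacher} \cite{FS} for degenerate parabolic systems. We need an abstract counterpart. The use of averaged difference quotients in its proof is in the spirit of \cite{FS}.

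\begin{lemma}[Regularity]\label{lem:reg}
If $x=\Sigma(b)$, then $x'\in L^2(\Rz;H)$ and
\begin{equation}\label{eq:key}
[x']_h^2\le c\,\lan b,x'-A_hx'\ran_\Rz\qquad\forall h>0,
\end{equation}
with an absolute constant. Moreover, for $0<h\le1$,
\begin{equation}\label{eq:reg}
[z']_h^2+|\lan a,z'-A_hz'\ran_\Rz|\le ch^\gamma,\qquad
\lan\delta_h\zeta,\delta_hz\ran_\Rz=\lan\delta_ha,\delta_hz\ran_\Rz\le ch^{1+\gamma}.
\end{equation}
\end{lemma}

\begin{proof}
The chain rule gives $\int_0^t\|x'\|^2+\psi(x(t))=\int_0^t(b,x')$, so that
\begin{equation}\label{eq:loc}
\|x'\|_{L^2(0,t;H)}\le\|b\|_{L^2(0,t;H)}\qquad\forall t>0.
\end{equation}
From $0\le\psi(x)\le(b-x',x-y_0)$ we see that $x$ is bounded and $\psi(x)\in L^1(\Rz)$. Letting $t\to\infty$ along a sequence on which $\psi(x(t))\to0$, we get $\lan b-x',x'\ran_\Rz=0$. By convexity,
$$h\lan b-x',A_hx'\ran_\Rz=\lan b-x',\delta_hx\ran_\Rz\le\int_\Rz\delta_h(\psi\circ x)\dt=0.$$
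Hence $\lan x',x'-A_hx'\ran_\Rz\le\lan b,x'-A_hx'\ran_\Rz$. The real part of the symbol of $I-A_h$ is $1-\sin(h\omega)/(h\omega)\ge\min\{1,h^2\omega^2\}/c$. This proves \eqref{eq:key}.

Set $\Lambda(l)=\lan a,\delta_lz'\ran_\Rz=\lan\delta_{-l}a,z'\ran_\Rz$. Then
$$\lan a,z'-A_hz'\ran_\Rz=-\frac1h\int_0^h\Lambda(l)\,\d l,\qquad\lan\delta_ha,\delta_hz\ran_\Rz=\int_0^h\big(\Lambda(l-h)-\Lambda(l)\big)\,\d l.$$
Also, $\lan\delta_hz',\delta_hz\ran_\Rz=0$ because $\delta_hz\in H^1(\Rz;H)$. In view of \eqref{eq:key}, it remains to prove that
\begin{equation}\label{eq:Lambda}
|\Lambda(l)|\le c|l|^\gamma\qquad\text{for }|l|\le1.
\end{equation}
By Plancherel's theorem,
\begin{equation}\label{eq:LP}
|\Lambda(l)|\le2\sum_{j\ge0}\min\{1,2^j|l|\}\,|a|_j\,|z'|_j.
\end{equation}
Fix $0<\sigma\le\gamma/2$ with $\sigma<1/2$, so that $|a|_j\le c2^{-\sigma j}$ by \eqref{eq:a}. Let
$$K_N=1+\max_{0\le n\le N}2^{\sigma n}[z']_{2^{-n}}.$$
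We have $|z'|_0\le c$ and $|z'|_j\le2[z']_{2^{-j}}$ for $j\ge1$, and $[z']_h$ is nondecreasing in $h$. Thus $|z'|_j\le cK_N2^{-\sigma\min\{j,N\}}$. For $n\le N$, \eqref{eq:key} and \eqref{eq:LP} now give
$$[z']_{2^{-n}}^2\le cK_N\Big(\sum_{j\le n}2^{j-n}2^{-2\sigma j}+\sum_{j>n}2^{-\sigma j}2^{-\sigma n}\Big)\le cK_N2^{-2\sigma n}.$$
Hence $(K_N-1)^2\le cK_N$, so $K_N$ is bounded independently of $N$, and
\begin{equation}\label{eq:zj}
|z'|_j\le c2^{-\sigma j}\qquad\forall j\ge0.
\end{equation}
If $\gamma<1$, take $\sigma=\gamma/2$ and insert \eqref{eq:zj} in \eqref{eq:LP} to obtain \eqref{eq:Lambda}.

In the case \eqref{eq:split}, take $\sigma\in(1-s,1/2)$. As in \eqref{eq:LP}, the contribution of $a^1$ to $\Lambda(l)$ is at most $c|l|\sum_j2^{j(1-s-\sigma)}\le c|l|$. The function $\delta_{-l}a^2$ is supported in $[-1,2]$, and it is bounded by $c$ on $[-|l|,|l|]$ and by $c|l|$ elsewhere. Since $a$ is bounded, \eqref{eq:loc} gives $\int_{-|l|}^{|l|}\|z'\|\le c|l|$. So $a^2$ also contributes at most $c|l|$.

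In the $BV$ case, monotonicity of $\partial\psi$ gives $\|\delta_hz(t)\|\le\int_\Rz\|\delta_ha\|\le ch$. Thus $\|z'\|\le c$ a.e., and $|\Lambda(l)|\le c\int_\Rz\|\delta_{-l}a\|\le c|l|$.
\end{proof}

\subsection{Velocity estimates}
The following proposition is the core of the paper. It asks for no regularity of $y$ beyond $y\in H^1$.

\begin{proposition}[Velocity estimates]\label{prop:vel}
Assume $(U_\gamma)$, let $u\in U$ and $G=G(u,y)<\infty$, and set $e=0$ for negative times. For both functionals and all $0<h\le1$,
\begin{align}
\|e-e(\cdot-h)\|_2^2&\le ch\big(G+h^{1+\gamma}\big),\label{eq:v1}\\
|\lan z',e'\ran|&\le c\big(G/h+h^\gamma+h^{\gamma/2}\|e'\|_2\big).\label{eq:v2}
\end{align}
For $G=\GD$ one has in addition
\begin{equation}\label{eq:v3}
\|e'\|_2^2\le c\big(G/h+h^\gamma\big).
\end{equation}
\end{proposition}

\begin{proof}
We write $w_\pm=w(\cdot\pm h)$.

Ad \eqref{eq:v1}. Fix $T'\in(0,T]$ with $y(T')\in D(\psi)$; almost every $T'$ qualifies. Keep $y$ and $f$ on $[0,T']$ and set $f=0$ elsewhere. Let $y=y_0$ for $t<0$, and continue $y$ for $t>T'$ as the solution of $y'+\partial\psi(y)\ni a$. Define $e=y-z$, $\xi=a+f-y'$, and $g=\Theta(y,\xi)$ on $\Rz$.

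The chain rule and $\psi\ge0$ give $y'\in L^2(\Rz;H)$. Moreover, $g$ vanishes outside $(0,T')$, and $\|e\|$ is nonincreasing after $T'$. By Lemma \ref{lem:basic},
\begin{equation}\label{eq:glob}
\sup_\Rz\|e\|^2+\|f\|_\Rz^2+\int_\Rz g\dt\le cG.
\end{equation}
Here and below, constants do not depend on $T'$.

The function $Q(h)=\|\delta_he\|_\Rz^2$ is of class $C^1$, with $Q(0)=0$ and
$$Q'(h)=2\lan e_+',\delta_he\ran_\Rz=2\lan e',\delta_he\ran_\Rz.$$
Three applications of \eqref{eq:swap} give, almost everywhere,
\begin{align*}
(\zeta-\xi,e_+)&\le\Theta(y_+,\xi)+\Theta(z_+,\zeta),\\
\Theta(y_+,\xi)&\le g+g_++(\delta_h\xi,\delta_hy),\\
\Theta(z_+,\zeta)&\le(\delta_h\zeta,\delta_hz).
\end{align*}
Since $\zeta-\xi=e'-f$, it follows that
$$(e',\delta_he)+\frac12\big(\|e\|^2\big)'\le(f,e_+)+g+g_++(\delta_h\xi,\delta_hy)+(\delta_h\zeta,\delta_hz).$$
Integrate over $(-\infty,t)$, drop the term $\frac12\|e(t)\|^2$, and let $t\to\infty$. By \eqref{eq:glob} and \eqref{eq:reg},
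$$\frac12Q'(h)\le c\big(G+h^{1+\gamma}\big)+\lan\delta_h\xi,\delta_hy\ran_\Rz.$$
We have $\lan\delta_hy',\delta_hy\ran_\Rz=0$ and $\|\delta_hz\|_\Rz\le ch$. Hence \eqref{eq:a}, \eqref{eq:reg}, and \eqref{eq:glob} yield
\begin{align*}
\lan\delta_h\xi,\delta_hy\ran_\Rz&=\lan\delta_ha+\delta_hf,\delta_hz+\delta_he\ran_\Rz\\
&\le ch^{1+\gamma}+chG^{1/2}+c\big(h^{\gamma/2}+G^{1/2}\big)Q(h)^{1/2}.
\end{align*}
Note that $hG^{1/2}\le G+h^{1+\gamma}$. Integrating the resulting bound on $Q'$, we find for $\bar Q=\max_{[0,h]}Q$ that
$$\bar Q\le ch\big(G+h^{1+\gamma}\big)+ch\big(h^{\gamma/2}+G^{1/2}\big)\bar Q^{1/2}.$$
By Young's inequality,
\begin{equation}\label{eq:Q}
Q(h)\le ch\big(G+h^{1+\gamma}\big).
\end{equation}
This bounds $\int_0^{T'}\|e(t)-e(t-h)\|^2\dt$ for the original $e$. Letting $T'\to T$ proves \eqref{eq:v1}.

Ad \eqref{eq:v2}. We return to the original $y$ and $f$ on $(0,T)$. By \eqref{eq:swap},
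$$(\xi-\zeta,z_\pm-z)\le\Theta(z,\xi)+\Theta(z_\pm,\zeta)\le\Theta(z,\xi)+(\zeta_\pm-\zeta,z_\pm-z).$$
The last term is nonnegative on $\Rz$. By Lemma \ref{lem:basic} and \eqref{eq:reg}, the integral of the right-hand side over $(0,T)$ is therefore at most $c(G+h^{1+\gamma})$. Also $\|z_\pm-z\mp hz'\|_\Rz\le2h[z']_h\le ch^{1+\gamma/2}$. Using both signs, we obtain
$$|\lan f-e',z'\ran|\le c\big(G/h+h^\gamma+h^{\gamma/2}\|f-e'\|_2\big).$$
Now \eqref{eq:v2} follows from $|\lan f,z'\ran|+\|f\|_2\le cG^{1/2}\le c(G/h+h)$.

Ad \eqref{eq:v3}. For $\GD$ we have $y=S(v)$, so we can take $T'=T$ above, and the extended trajectory is $y=\Sigma(a+f)$. By \eqref{eq:key}, \eqref{eq:reg}, \eqref{eq:a}, and \eqref{eq:glob},
\begin{align*}
[y']_h^2&\le c\big(\lan a,z'-A_hz'\ran_\Rz+\lan a,e'-A_he'\ran_\Rz+\lan f,y'-A_hy'\ran_\Rz\big)\\
&\le c\big(h^\gamma+h^{\gamma/2}\|e'\|_\Rz+G^{1/2}[y']_h\big).
\end{align*}
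Hence $[y']_h^2\le c(G+h^\gamma+h^{\gamma/2}\|e'\|_\Rz)$. Since $A_he'=\delta_he/h$, \eqref{eq:Q} gives
$$\|e'\|_\Rz^2\le c\big(h^{-2}Q(h)+[y']_h^2+[z']_h^2\big)\le c\big(G/h+h^\gamma+h^{\gamma/2}\|e'\|_\Rz\big).$$
Young's inequality concludes the proof.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Brezis-Ekeland-Nayroles principle}\label{sec:BEN}

Our first theorem strengthens the convergence statement of \cite[Thm.~3.1]{PS}.

\begin{theorem}[Convergence and rate, BEN principle]\label{thm:BEN}
Let $E_\epsi=F+\epsi^{-1}\GB$.
\begin{itemize}
\item[1.] Let $U$ be compact in $L^2$ and let $F$ be lower semicontinuous for the norm of $L^2\times C$. Then $E_\epsi$ $\Gamma$-converges to $E_0$, both for this norm and for $\tau$, and $m_\epsi\to m_0$. Every sequence of quasiminimizers has a subsequence converging in $L^2\times C$ to a minimizer of $E_0$. If this minimizer is unique, the whole sequence converges.
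\item[2.] Assume instead $(U_\gamma)$ and $(F_\rho)$, with $\gamma,\rho\in(0,1]$ and $\alpha>0$. Then the penalization has order
$$r=\rB=\min\Big\{\gamma,\ 2\rho,\ \frac{\gamma+\rho}{2+\gamma-\rho}\Big\}.$$
In particular, \eqref{eq:values} and \eqref{eq:pairs} hold.
\end{itemize}
\end{theorem}

\begin{proof}
Ad 1. Let $u_\epsi\to u$ in $L^2$ and let $E_\epsi(u_\epsi,y_\epsi)$ be bounded. Then $\GB(u_\epsi,y_\epsi)\to0$, and $y_\epsi\to S(u)$ in $C$ by Lemma \ref{lem:basic} and \eqref{eq:energy}. Consequently,
\begin{equation}\label{eq:liminf}
E_0(u,S(u))\le\liminf F(u_\epsi,y_\epsi)\le\liminf E_\epsi(u_\epsi,y_\epsi).
\end{equation}
Any limit of $y_\epsi$ in $C$, or weakly in $H^1$, equals $S(u)$. So \eqref{eq:liminf} is the $\liminf$ inequality for both topologies. Constant sequences serve as recovery sequences.

Quasiminimizers have bounded energy because $m_\epsi\le m_0$. Thus $u_\epsi\in U$, and a subsequence converges to some $u$. By \eqref{eq:liminf}, $m_0\le J(u)\le\liminf m_\epsi\le m_0$. The remaining assertions follow.

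Ad 2. We may assume that $G=\GB(u,y)<\infty$ and $\epsi\le1$. Set
$$R^2=\frac G\epsi+\|e'\|_2^2+\epsi^r,$$
so that $\|e\|_\infty\le c\,\epsi^{1/2}R$ by Lemma \ref{lem:basic}. We claim that
\begin{equation}\label{eq:claim}
\|e'\|_{-\rho}\le c\,\epsi^{r/2}R.
\end{equation}
For $\rho=1$ this follows by integrating by parts, as $r\le1$. Let then $\rho<1$, so that $r<1$. Define
$$h_0=\epsi^{(1+r)/(1+\gamma)}.$$
The condition $r\le\gamma$ gives $\epsi\le h_0\le1$. The condition $r(2+\gamma-\rho)\le\gamma+\rho$ can be rewritten as $(1-\rho)(1+r)\le(1+\gamma)(1-r)$, and so it gives
\begin{equation}\label{eq:h0}
\epsi^{1/2}h_0^{(\rho-1)/2}\le\epsi^{r/2}.
\end{equation}
For $h\le h_0$ we have $G+h^{1+\gamma}\le\epsi R^2$. By \eqref{eq:v1}, the averages $e_h(t)=h^{-1}\int_{t-h}^te$, which vanish at $t=0$, satisfy
\begin{equation}\label{eq:eh}
h\|e_h'\|_2+\|e-e_h\|_2\le c\,(\epsi h)^{1/2}R,\qquad\|e_h\|_\infty\le c\,\epsi^{1/2}R.
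\end{equation}
Let $h_j=2^{-j}h_0$, choose $n\ge0$ with $\epsi\le h_n<2\epsi$, and decompose
$$e=e_{h_0}+\sum_{j=1}^n\big(e_{h_j}-e_{h_{j-1}}\big)+\big(e-e_{h_n}\big).$$
To the first term we apply \eqref{eq:int1} with $l=h_0^{1/2}$. By \eqref{eq:eh} and \eqref{eq:h0},
$$\|e_{h_0}'\|_{-\rho}\le c\,\epsi^{1/2}h_0^{(\rho-1)/2}R\le c\,\epsi^{r/2}R.$$
To the other terms we apply \eqref{eq:int2} with $\theta=r/2$, which is allowed because $r\le2\rho$ and $r<1$. With $l=h_j$ and $l=h_n$, respectively, we get
\begin{align*}
\sum_{j=1}^n\|e_{h_j}'-e_{h_{j-1}}'\|_{-\rho}&\le c\,\epsi^{1/2}R\sum_{j=1}^nh_j^{(r-1)/2}\le c\,\epsi^{r/2}R,\\
\|e'-e_{h_n}'\|_{-\rho}&\le c\big(h_n^{r/2}\|e'\|_2+\epsi^{1/2}h_n^{(r-1)/2}R\big)\le c\,\epsi^{r/2}R.
\end{align*}
This proves \eqref{eq:claim}.

Next, use \eqref{eq:v2} with $h=K\epsi$, where $K\ge1$ and $\epsi\le1/K$. As $r\le\gamma\le1$, together with \eqref{eq:claim} this yields
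$$\|e\|_\infty+|\lan z',e'\ran|+\|e'\|_{-\rho}\le c\big(R^2/K+K\epsi^r+K^{1/2}\epsi^{r/2}R\big)\le c\big(R^2/K+K^2\epsi^r\big),$$
with $c$ independent of $K$. Fix $K$ so large that $cL/K\le\min\{\alpha,1\}/2$. Then $(F_\rho)$ gives
$$E_\epsi(u,y)\ge J(u)+\frac\alpha2\|e'\|_2^2+\frac G{2\epsi}-c\,\epsi^r,$$
and \eqref{eq:order} follows from Lemma \ref{lem:basic}.
\end{proof}

A target which is $\tau$-lower semicontinuous and $\tau$-coercive, as in \cite[Thm.~3.1]{PS}, has sublevels that are bounded in $L^2\times H^1$. It is therefore lower semicontinuous in $L^2\times C$. Part 1 then applies, and the states converge uniformly as well as weakly in $H^1$. Under our weaker assumptions we do not claim that $m_\epsi$ is attained, and none of the statements requires it.

Besides \eqref{eq:model}, part 2 covers targets $F_0(u)+\int_0^T\ell(y,y')\dt$, with $F_0\ge0$ finite exactly on $U$. It suffices that $\ell\ge0$ be uniformly Lipschitz continuous in its first variable and uniformly strongly convex in its second, and that $D_2\ell$ be Lipschitz continuous. Indeed, $D_2\ell(z,z')$ is then bounded in $N^{\gamma/2}$ by \eqref{eq:reg}. So $(F_\rho)$ holds with $\rho=\gamma/2$, which gives the order $3\gamma/(4+\gamma)$.

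%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{De Giorgi principle}\label{sec:DG}

Optimizing $h$ in \eqref{eq:v3} shows that, under $(U_\gamma)$, the De Giorgi functional controls the full velocity error:
$$\|y'-S(u)'\|_2^2\le c\big(\GD(u,y)^{\gamma/(1+\gamma)}+\GD(u,y)\big).$$
As a result, the sign of $\alpha$ plays no role and the restriction $r\le2\rho$ disappears. The next theorem strengthens the convergence statement of \cite[Thm.~4.1]{PS}.

\begin{theorem}[Convergence and rate, DG principle]\label{thm:DG}
Let $E_\epsi=F+\epsi^{-1}\GD$.
\begin{itemize}
\item[1.] Let $U$ be compact in $L^2$ and let $F$ be lower semicontinuous for the norm of $L^2\times H^1$. Then the conclusions of part 1 of Theorem \ref{thm:BEN} hold with the norm of $L^2\times H^1$ in place of that of $L^2\times C$.
\item[2.] Assume instead $(U_\gamma)$ and $(F_\rho)$, with $\gamma\in(0,1]$, $\rho\in[0,1]$, and any $\alpha\in\Rz$. Then the penalization has order
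$$r=\rD=\min\Big\{\gamma,\ \frac{\gamma+\rho}{2+\gamma-\rho}\Big\}.$$
In particular, \eqref{eq:values} and \eqref{eq:pairs} hold.
\end{itemize}
\end{theorem}

\begin{proof}
Ad 1. If $u_\epsi\to u$ and $\GD(u_\epsi,y_\epsi)\to0$, then by \eqref{eq:res} $y_\epsi=S(v_\epsi)$ with $v_\epsi\to u$ in $L^2$. The continuity of $S$ gives $y_\epsi\to S(u)$ in $H^1$. One concludes as in Theorem \ref{thm:BEN}.

Ad 2. Let $G=\GD(u,y)<\infty$ and $\epsi\le1$. Set $R^2=G/\epsi+\epsi^r$ and $h_0=\epsi^{(1+r)/(1+\gamma)}$, so that \eqref{eq:h0} holds again. Lemma \ref{lem:basic} and \eqref{eq:v3} give
$$\|e\|_\infty+h_0^{1/2}\|e'\|_2\le c\,\epsi^{1/2}R.$$
Applying \eqref{eq:int1} to $e$ with $l=h_0^{1/2}$, we find
$$L\big(\|e\|_\infty+\|e'\|_{-\rho}\big)\le c\,\epsi^{r/2}R\le\frac G{4\epsi}+c\,\epsi^r.$$
By \eqref{eq:v2} and \eqref{eq:v3} with $h=K\epsi$, for $K$ large and fixed and $\epsi\le1/K$,
$$(1+|\alpha|)\|e'\|_2^2+L|\lan z',e'\ran|\le\frac G{4\epsi}+c\,\epsi^\gamma.$$
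Hence $(F_\rho)$ gives $E_\epsi(u,y)\ge J(u)+\|e'\|_2^2+G/(2\epsi)-c\,\epsi^r$, which implies \eqref{eq:order}.
\end{proof}

The case $\rho=0$ needs no structure of the target. Suppose that $J$ is bounded on $U$ and that $F(u,\cdot)$ is Lipschitz continuous on bounded subsets of $H^1$, uniformly in $u\in U$. Then $(F_0)$ holds with $\alpha=0$: use the Lipschitz bound if $\|e'\|_2\le1$, and $F\ge0$ otherwise. For all such targets the De Giorgi penalization thus has order $\gamma/(2+\gamma)$, which is $1/3$ for controls of bounded variation.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Sharpness of the rates}\label{sec:sharp}

The exponents \eqref{eq:rates} are attained already for convex energies and the model target.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $\gamma,\rho\in(0,1]$ and $T=1$, and let $(G,r)$ be $(\GB,\rB)$ or $(\GD,\rD)$. There exist $H$, a convex $\phi$ (with $\lambda=0$), a datum $y_0$ and a set $U=\{u\}$ satisfying $(U_\gamma)$, and $y_d\in H^1$ with $y_d'\in N^\rho$, such that for the target \eqref{eq:model}
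$$m_0-m_\epsi\ge\frac1c\,\epsi^r\qquad\text{for all small }\epsi>0.$$
If $\gamma=1$, the control $u$ can be taken affine in time.
\end{theorem}

The proof occupies the following three subsections. Let $\omega_k=2^k$ for $k\ge1$. In each example we exhibit $z=S(u)$ and competitors $y^k$ with
\begin{equation}\label{eq:comp}
F(u,z)-F(u,y^k)\ge\frac1c\,\omega_k^{-\beta_1},\qquad G(u,y^k)\le c\,\omega_k^{-\beta_2},
\end{equation}
where $0<\beta_1<\beta_2$. Testing $E_\epsi$ with $y^k$, for the least $k$ such that $\omega_k^{\beta_2-\beta_1}\ge2c^2/\epsi$, then gives the lower bound with exponent $\beta_1/(\beta_2-\beta_1)$.

Let $W$ be the space of square-summable complex sequences $(w_k)_{k\ge1}$, regarded as a real Hilbert space, with coordinate vectors $\one_k$. On $W$ define
$$q(x)=\frac12\sum_k\omega_k|x_k|^2\in[0,\infty],\qquad Bx=\partial q(x)=(\omega_kx_k)_k.$$
If $0<\beta<1$ and $|w_k(t)|+\omega_k^{-1}|w_k'(t)|\le c\,\omega_k^{-\beta}$ on $[0,1]$, then $w\in C^{0,\beta}([0,1];W)\subset N^\beta$. This follows from $\sum_k\omega_k^{-2\beta}\min\{1,\omega_kh\}^2\le ch^{2\beta}$, and it accounts for all regularity claims on $u$ and $y_d$ below.

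The first two examples use the spirals
$$Z_k(t)=\omega_k^{-1-\gamma}\,t\,\e^{i\omega_kt},\qquad M_k(t)=i\omega_kZ_k(t).$$
They satisfy
\begin{equation}\label{eq:Z}
Z_k'-M_k=\omega_k^{-1-\gamma}\e^{i\omega_kt},\qquad\|Z_k\|_{H^1}^2\ge\frac13\,\omega_k^{-2\gamma}.
\end{equation}
In these two examples $\phi$ is a supremum of convex functions. At any point, a subgradient of a function attaining the supremum is a subgradient of $\phi$.

\subsection{Rough controls}
Let $\gamma<1$. We attain the exponent $\rD$ for both functionals.

Set $X(t)=(4\omega_j^{-1-\gamma/2}\e^{i\omega_jt})_j\in W$, and let $q_t(x)=q(X(t))+(BX(t),x-X(t))$ be the tangent to $q$ at $X(t)$. For $s\ne t$ in $[0,1]$, choose $j\ge1$ with $1<\omega_j|s-t|\le2$. Keeping only the $j$th term of $q$, we get
\begin{equation}\label{eq:clock}
q(X(s))-q_t(X(s))=q(X(s)-X(t))\ge32\sin^2(1/2)\,\omega_j^{-1-\gamma}\ge|s-t|^{1+\gamma}.
\end{equation}
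Put $d=\omega_k^2|s-t|$. Distinguishing $d\le1$ and $d\ge1$, one checks that $sd\le s^2/2+d^{1+\gamma}$. Therefore
\begin{equation}\label{eq:spiral}
\begin{aligned}
(M_k(t),Z_k(s))&=\omega_k^{-1-2\gamma}\,ts\sin(\omega_k(s-t))\\
&\le\omega_k^{-2-2\gamma}sd\le\frac12|Z_k(s)|^2+|s-t|^{1+\gamma}.
\end{aligned}
\end{equation}
On $H=W\times W$ define
$$\phi(x,w)=\|w\|^2+\max\Big\{q(x),\ \sup_{k\ge1,\ t\in[0,1]}\Big(q_t(x)+(M_k(t),w_k)-\frac12|w_k|^2\Big)\Big\}.$$
The function $\phi(x,w)-\frac12\|w\|^2$ is convex and lower semicontinuous, being a supremum of such functions. Let $Z=(Z_k)_k$ and
$$z=(X,Z),\qquad y^k=z-(0,Z_k\one_k),\qquad y_0=z(0)=y^k(0).$$
By \eqref{eq:clock} and \eqref{eq:spiral}, the maximum in $\phi$ equals $q(X(s))$ at both $z(s)$ and $y^k(s)$. At $y^k(s)$ it is also attained by the function with indices $(k,s)$. It follows that
$$(BX,2Z)\in\partial\phi(z),\qquad\big(BX,\ 2Z+(M_k-2Z_k)\one_k\big)\in\partial\phi(y^k)\qquad\text{on }[0,1].$$
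Thus $y_0\in D(\partial\phi)$ and $z=S(u)$ for $u=(X'+BX,Z'+2Z)\in N^{\gamma/2}$. Moreover, $y^k=S(v^k)$, where
$$u-v^k=\big(0,(Z_k'-M_k+2Z_k)\one_k\big),\qquad\|u-v^k\|_2\le3\omega_k^{-1-\gamma}.$$
For both functionals we have
\begin{equation}\label{eq:both}
G(u,y^k)\le\frac12\|u-v^k\|_2^2.
\end{equation}
For $\GD$ this is \eqref{eq:res}. For $\GB$, the convexity of $\phi-\frac12\|w\|^2$ gives $\Theta(y,\eta+(0,b))\le\frac12\|b\|^2$ for all $\eta\in\partial\phi(y)$ and $b\in W$, and \eqref{eq:both} follows by integration.

Finally, let $y_d=(0,-(\mu_kZ_k)_k)$, with $\mu_k=\omega_k^{\gamma-\rho}$ if $\rho<\gamma$ and $\mu_k=0$ otherwise. Then $y_d'\in N^\rho$ and
$$F(u,z)-F(u,y^k)=\Big(\mu_k+\frac12\Big)\|Z_k\|_{H^1}^2.$$
By \eqref{eq:Z}, \eqref{eq:comp} holds with $\beta_1=\gamma+\min\{\rho,\gamma\}$ and $\beta_2=2+2\gamma$. This gives $\beta_1/(\beta_2-\beta_1)=\rD$.

\subsection{Smooth controls}
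Let $\gamma=1$ and, at first, $\rho<1$. In $H=\Rz\times W$ set $y_0=0$ and
$$z(t)=(t,0),\qquad y^k(t)=(t,Z_k(t)\one_k),\qquad\nu_k(t)=\big(|M_k(t)|^2,-M_k(t)\one_k\big).$$
Define
$$\phi(P)=\|P\|^2+\max\Big\{0,\ \sup_{k\ge1,\ t\in[0,1]}\Big((\nu_k(t),P-y^k(t))-\frac12\|P-y^k(t)\|^2\Big)\Big\},$$
so that $\phi-\frac12\|\cdot\|^2$ is convex and lower semicontinuous.

We claim that the maximum is $0$ at all points $P=z(s)$ and $P=y^j(s)$. Fix $k$ and $t$. If $P=z(s)$, or $P=y^j(s)$ with $j\ne k$, we use $(M_k(t),Z_k(t))=0$ and $|M_k(t)|^2\le|Z_k(t)|$ to get
$$(\nu_k(t),P-y^k(t))=|M_k(t)|^2(s-t)\le\frac12|Z_k(t)|^2+\frac12|s-t|^2\le\frac12\|P-y^k(t)\|^2.$$
If $P=y^k(s)$, we use $(\nu_k(t),(y^k)'(t))=0$, $|M_k|\le1/2$, and $|Z_k''|\le2$. Taylor's formula gives
$$(\nu_k(t),P-y^k(t))\le\frac12|s-t|^2\le\frac12\|P-y^k(t)\|^2.$$
This proves the claim.

It follows that $2z\in\partial\phi(z)$ and $2y^k+\nu_k\in\partial\phi(y^k)$ on $[0,1]$. Hence $z=S(u)$ for $u(t)=(1+2t,0)$, and $y^k=S(v^k)$ with
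$$v^k-u=\big(|M_k|^2,(Z_k'-M_k+2Z_k)\one_k\big),\qquad\|v^k-u\|_2\le4\omega_k^{-2}.$$
As before, \eqref{eq:both} holds for both functionals. Let $y_d=(0,(\omega_k^{1-\rho}Z_k)_k)$. Then $y_d'\in N^\rho$ and
$$F(u,z)-F(u,y^k)=\Big(\omega_k^{1-\rho}-\frac12\Big)\|Z_k\|_{H^1}^2\ge\frac16\,\omega_k^{-1-\rho}.$$
So \eqref{eq:comp} holds with $\beta_1=1+\rho$ and $\beta_2=4$, which gives $(1+\rho)/(3-\rho)=\rD$.

If $\gamma=\rho=1$, take $H=\Rz$, $\phi(y)=y^2/2$, $u=0$, $y_0=0$, $y_d(t)=t$, and $y^k(t)=t/\omega_k$. Then \eqref{eq:comp} holds for both functionals with $\beta_1=1$ and $\beta_2=2$.

\subsection{A linear example}
It remains to treat $\GB$ when $2\rho<\rD$. Take $H=W$, $\phi=q$, $u=0$, and $y_0=0$, so that $z=0$. Let
$$V_k(t)=\omega_k^{-1-\rho}\,t\,\e^{i\omega_kt},\qquad y_d=(V_k)_k,\qquad y^k=V_k\one_k.$$
Then $y_d'\in N^\rho$, and
\begin{align*}
F(u,z)-F(u,y^k)&=\frac12\|V_k\|_{H^1}^2\ge\frac16\,\omega_k^{-2\rho},\\
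\GB(u,y^k)&=\frac1{2\omega_k}\int_0^1|V_k'+\omega_kV_k|^2\dt\le c\,\omega_k^{-1-2\rho}.
\end{align*}
This is \eqref{eq:comp} with $\beta_1/(\beta_2-\beta_1)=2\rho$, and the proof of Theorem \ref{thm:sharp} is complete. \qed

\medskip

All these examples satisfy the assumptions of \cite[Thm.~3.1]{PS}. Letting $\gamma\to0$ or $\rho\to0$ shows that no positive order holds in the generality of that theorem, so regularity assumptions such as ours cannot be dispensed with. Letting $\rho\to0$ also shows that the exponent $\gamma/(2+\gamma)$ in the case $\rho=0$ of Theorem \ref{thm:DG} cannot be increased. For controls that are merely bounded in $N^{1/2}$, our theorems apply with every $\gamma<1$. They thus give every order below the one for $\gamma=1$, and we leave open whether that order itself always holds.

\end{document}
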